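# DISCRETE-TIME RECURRENT NETWORKS WHICH LEARN PRECISELY THE SPACE-TIME PATTERNS OF ZERO ENTROPY

Claude

*Autonomous unpublished manuscript*

(1) *Introduction.*—Grossberg[1] proved that a recurrent network can learn any motionless pattern, although its synapses see only the sum of the input and the network's own feedback. We ask which *moving* patterns can be learned in this way. The difficulty is that strong feedback may replay a wrong sequence, or the right one at the wrong phase, and the network then learns from its own mistake.

We answer the question for discrete-time machines $\mathfrak M_m$ whose signals are products of the activities at the last $m$ instants. Under steady total illumination they have the following properties.

(a) *A weak teacher suffices:* Every space-time pattern of zero entropy is learned to any prescribed mean-square accuracy once $m$ is large. This holds from every initial state and for every feedback gain less than 1.

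(b) *Nothing else can be learned:* A pattern of positive entropy cannot be learned to arbitrary accuracy, whatever the parameters and the initial memory.

(c) *Replay lasts forever:* If the pattern is periodic and nowhere perfectly black, the error becomes and stays exponentially small in $m$. After enough practice the input may be removed. The relative activities then go on reproducing the pattern for all time, with the learning law still in force.

(d) *Recall corrects errors:* Such a pattern can be restarted at any phase by a cue of $m$ frames, a small fixed fraction of which may be wrong. For a typical pattern of $L$ frames, $m$ need only be of order $\log L$.

(e) *The original equations also learn:* With the same product signals, the continuous-time equations of reference 1 learn a smoothed copy of the input whenever that copy has zero entropy and $\beta<\alpha/2$.

The price is size. A machine with $n$ vertices uses $n^m$ signals, and we make no claim that it learns quickly.

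Grossberg's later avalanches[2] learn space-time patterns by means of a prewired sequence of sampling signals. Recurrent networks with delays or higher-order terms can store sequences when their weights are computed from the true frames.[3] Dabagia, Papadimitriou, and Vempala[4] prove that a random Hebbian network learns sequences of nearly disjoint stimuli, starting from equal weights. Mixing a network's state with its target is used to control gradients,[5] and local learning of sequences from a weak teacher has been demonstrated in simulations.[6] In linear identification, learning from one's own output is governed by a positive-realness condition,[7] which extra parameters can relax.[8] The link between entropy and prediction is classical for an observer who sees the true sequence.[9] We know of no earlier theorem that characterizes the moving patterns which a Hebbian network learns from every initial state against arbitrarily strong feedback.

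(2) *The Machine.*—Fix $n\ge2$ and $m\ge1$. Let $\Delta$ be the set of probability vectors in $\mathbb R^n$, with corners $e_1,\dots,e_n$. Norms are Euclidean, so $\Delta$ has diameter $\sqrt2$. Time is an integer. Vertex $i$ has activity $x_i(t)$, and we put $x=\sum_i x_i$ and $X_i=x_i/x$. Each *word* $J=(j_1,\dots,j_m)$ in the letters $1,\dots,n$ emits the signal

$$S_J(t)=x(t-1)\,\varphi_J(t),\qquad \varphi_J(t)=\prod_{l=1}^m X_{j_l}(t-l).$$

The machine $\mathfrak M_m$ is

$$x_i(t)=b\sum_J S_J(t)\,y_{Ji}(t)+I_i(t),\tag{1}$$

$$y_{Ji}(t+1)=y_{Ji}(t)+u\,S_J(t)\,[X_i(t)-y_{Ji}(t)],\tag{2}$$

where $0<b<1$ and $0<u\le1$. Write $\lambda=1-b$. Inputs are nonnegative, with total $I(t)\le\lambda$. *Initial data* are any nonnegative activities with $0<x(t)\le1$ for $-m\le t<0$, and any vectors $y_J(0)\in\Delta$. Since $x(t)=bx(t-1)+I(t)$, the conditions $0<x\le1$ and $y_J\in\Delta$ persist.

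For $m=1$ the signal is $S_j(t)=x_j(t-1)$, as in reference 1. There the vector $y_j$ moves toward $X$ at a rate equal to its signal times a variable factor. In (2) that factor is constant, as in Grossberg's later gated laws.[10] No synapse can see the input separately from the feedback.

The *prediction* of the machine is

$$P(t)=\sum_J\varphi_J(t)\,y_J(t).$$

It is determined before the input at time $t$ arrives, and $X(t)=P(t)$ if there is no input.

(3) *Space-Time Patterns.*—A *pattern* is any sequence of frames $\theta(t)\in\Delta$. The machine *practices* it when $I_i(t)=\lambda\theta_i(t)$. Then $x(t)$ increases geometrically to 1, and

$$X(t)=b_tP(t)+(1-b_t)\theta(t),\qquad b_t=b\,x(t-1)/x(t)\le b.\tag{3}$$

Thus the teacher eventually supplies only the fraction $\lambda$ of the activity. Write $\langle F\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t=0}^{T-1}F(t)$, and measure the error by

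$$\mathcal E=\big\langle|P-\theta|^2\big\rangle .$$

We measure the complexity of a pattern as in rate-distortion theory. A *code* of length $N$ is a finitely supported probability $\pi$ on blocks $w\in\Delta^N$. The cost of describing a block $w'$ is

$$K_\pi(w')=\min_\nu\Big\{\mathrm{KL}(\nu\|\pi)+\sum_w\nu(w)\sum_{r=0}^{N-1}|w_r-w'_r|^2\Big\}.\tag{4}$$

Here $\nu$ ranges over probabilities on the support of $\pi$, and KL is relative entropy. In particular $K_\pi(w')\le-\log\pi(w')$. With $\theta[s]=(\theta(s),\dots,\theta(s+N-1))$, put

$$H_N(\theta)=\inf_\pi N^{-1}\big\langle K_\pi(\theta[\,\cdot\,])\big\rangle,\qquad H(\theta)=\inf_N H_N(\theta).$$

The pattern has *zero entropy* if $H(\theta)=0$.

A pattern of period $L$ has $H_N\le N^{-1}\log L$. Almost periodic patterns have zero entropy, and so does every pattern whose number of distinct $N$-blocks grows subexponentially. If $M$ films of $N$ frames each are shown in an arbitrary order, then $H_N\le N^{-1}\log(NM^2)$.

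THEOREM 1. *Let $\mathfrak M_m$ practice any pattern $\theta$, from any initial data. For every $N\le m$,*

$$\mathcal E\le \frac{384}{(1-b)^3}\,H_N(\theta).\tag{5}$$

The constant does not depend on $n$ or $u$. In particular, learning need not be slow compared with the activity.

THEOREM 2. *If $\mathcal E$ can be made arbitrarily small by a choice of $m$, $b$, $u$, and initial data, then $H(\theta)=0$.*

The two theorems together give the following.

COROLLARY 1. *These statements about a pattern are equivalent:*

(i) *It has zero entropy.*

(ii) *For every $b$ and $u$, $\mathcal E\to0$ as $m\to\infty$, uniformly over initial data.*

(iii) *The infimum of $\mathcal E$ over all the machines and initial data is zero.*

A small mean error still allows occasional lapses, and it says nothing about what happens after practice. For periodic patterns we can say more. Let $\theta$ have period $L$. Suppose that, for some $a,\delta>0$ and $N_0\ge1$, all $\theta_i(t)\ge a$ and

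$$\sum_{r=0}^{N-1}|\theta(s+r)-\theta(s'+r)|^2\ge\delta N\quad\text{whenever }N\ge N_0,\ s\not\equiv s'\pmod L.\tag{6}$$

Every pattern of least period $L$ satisfies (6) with $N_0=L$ and some $\delta>0$.

THEOREM 3. *Under these hypotheses there are $c,C>0$, depending only on $a,b,\delta$, with the following property. Let $m\ge C(N_0+\log L)$, and fix any $u$ and any initial data. If $\theta$ is practiced during $[0,T_1)$, then for every sufficiently large $T_1$:*

(i) $|P(T_1)-\theta(T_1)|\le e^{-cm}$.

(ii) *If there is no further input, then $|X(t)-\theta(t)|\le e^{-cm}$ for all $t\ge T_1$.*

(iii) *Suppose instead that arbitrary inputs with $\sum_t I(t)\le e^{cm}$ are given during $[T_1,T_2)$, and none afterward. If*

$$\sum_{l=1}^m|X(T_2-l)-\theta(\omega-l)|^2\le cm\tag{7}$$

*for some phase $\omega$, then $|X(T_2+t)-\theta(\omega+t)|\le e^{-cm}$ for all $t\ge0$.*

As in reference 1, the total activity of an isolated machine decays, and the pattern is carried by the ratios $X_i$. A cue satisfying (7) is easy to give. After a rest $x$ is as small as we please, and a frame shown with intensity $Mx(t-1)$ puts $X(t)$ within $\sqrt2/M$ of that frame.

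Suppose the $L$ frames are drawn independently from a fixed nondegenerate distribution with entries at least $a$. The bounded-differences inequality and a union bound over pairs of phases give (6), with fixed $\delta$ and $N_0=O(\log L)$, with probability tending to 1. So a machine whose lags span $O(\log L)$ frames reproduces all $L$ of them.

(4) *Learning.*—To prove Theorem 1 we compare the memory $y_J(t)$ with a fixed table $f_J$. We first show that the machine does essentially as well as any table that reads its activity. We then construct a table which, apart from an entropy term, amplifies errors in the activity by a factor arbitrarily close to 1. Since (3) reduces errors by the factor $b<1$, the two estimates combine to give (5).

Put $p=P-\theta$ and $\xi=X-\theta=b_tp$, and let $u_t=ux(t-1)$. Let $E_t$ and $\mathrm{Var}_t$ denote the mean and total variance over a random word $J$ of law $\varphi(t)$. The letters of this word are independent. Sums over $t$ run over $0\le t<T$, and $O(1)$ terms are bounded in $T$. Define

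$$q=\frac{1+b}2,\qquad R=\lceil1/\lambda\rceil,\qquad Q_t(f)=|E_tf_J-\theta(t)|^2+R\,\mathrm{Var}_tf_J,$$

and let $g(t)=E_t|y_J(t)-\theta(t)|$. Then $|\xi|\le|p|\le g$, and by (2),

$$\sum_J|y_J(t+1)-y_J(t)|\le E_t|X(t)-y_J(t)|\le2g(t).\tag{8}$$

The first lemma is a passivity calculation of the kind used in reference 7.

LEMMA 1. *For every table of vectors $f_J\in\mathbb R^n$,*

$$q^2\sum_t|p|^2\le\sum_tQ_t(f)+O(1).\tag{9}$$

*Moreover $\langle g\rangle\le2\mathcal E^{1/4}$.*

*Proof:* Let $V=\sum_J|y_J-f_J|^2$. By (2) and convexity,

$$V(t)-V(t+1)\ge u_t\,E_t\big[\,|y_J-f_J|^2-|X-f_J|^2\,\big].\tag{10}$$

Since $V\ge0$ and $u_t\to u$ geometrically,

$$\sum_tE_t\big[\,|y_J-f_J|^2-|X-f_J|^2\,\big]\le O(1).\tag{11}$$

Put $D=E_tf_J-\theta$. The summand is at least $|p-D|^2-|b_tp-D|^2-\mathrm{Var}_tf_J$. We may replace $b_t$ by $b$ at a total cost $O(1)$. Also

$$|p-D|^2-|bp-D|^2=2\lambda\,(q|p|^2-p\cdot D)\ge\frac\lambda q\,(q^2|p|^2-|D|^2).$$

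Since $q/\lambda\le R$, this proves (9).

Now take $f=0$ in (11). Since $|X|^2-|P|^2\le2|p|$, we get $\sum_t\mathrm{Var}_ty_J\le2\sum_t|p|+O(1)$. But $g^2\le|p|^2+\mathrm{Var}_ty_J$ and $\mathcal E\le2$. Hence $\langle g^2\rangle\le\mathcal E+2\sqrt{\mathcal E}\le4\sqrt{\mathcal E}$. ∎

The table will be built from the following *reader*. Let $\pi$ be a code of length $N$, let $0<\eta\le1/5$, and let $X^0,\dots,X^{N-1}\in\Delta$. The reader receives letters $i_r$ of law $X^r$, and marks $\chi_r\in\{0,1\}$ which equal 1 with probability $1/R$. All letters and marks are independent. Starting from $\pi_0=\pi$, it forms

$$h_r=\sum_w\pi_r(w)\,w_r,\qquad \pi_{r+1}(w)=\pi_r(w)\big[1+\eta\chi_r\,(e_{i_r}-h_r)\cdot(w_r-h_r)\big].$$

Thus $h_r$ depends only on the marked letters before position $r$. This is a multiplicative-weights rule, and the relative-entropy argument below is the usual one for such rules.[11] The idea of an adaptive filter with unit energy gain comes from reference 12.

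LEMMA 2. *For any $R\ge1$ and any block $w'\in\Delta^N$,*

$$\sum_{r<N}E\big[\,|h_r-X^r|^2+(1-5\eta)|h_r-w'_r|^2\,\big]\le(1+\eta)\sum_{r<N}|X^r-w'_r|^2+\frac{2R}\eta K_\pi(w').$$

*Proof:* Write the updating factor as $1+\zeta_r(w)$. Then $|\zeta_r|\le2\eta<1/2$ and $\sum_w\pi_r(w)\zeta_r(w)=0$, so each $\pi_r$ is a probability. Using $\log(1+\zeta)\ge\zeta-\zeta^2$, we find that the mean of $\log(1+\zeta_r(w))$, given the past, is at least

$$\frac\eta R\big[(X^r-h_r)\cdot(w_r-h_r)-2\eta|w_r-h_r|^2\big]=\frac\eta{2R}\big[\,|h_r-X^r|^2+(1-4\eta)|h_r-w_r|^2-|X^r-w_r|^2\,\big].$$

On the right use

$$|X^r-w_r|^2\le(1+\eta)|X^r-w'_r|^2+(1+\eta^{-1})|w_r-w'_r|^2,$$

$$|h_r-w_r|^2\ge(1-\eta)|h_r-w'_r|^2-(\eta^{-1}-1)|w_r-w'_r|^2.$$

We have $(1-4\eta)(1-\eta)\ge1-5\eta$, and the total coefficient of $-|w_r-w_r'|^2$ in the bracket is at most $2/\eta\le2R/\eta$. Sum over $r$ and average over the minimizing $\nu$ in (4). The lemma follows because

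$$\sum_w\nu(w)\sum_r\log(1+\zeta_r(w))=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu\|\pi_N)\le\mathrm{KL}(\nu\|\pi).\qquad∎$$

*Proof of Theorem 1:* Color the positions $0,\dots,N-1$ independently and uniformly with $R$ colors. For a word $J$ and $0\le r<N$, let $h_r^k(J)$ be the reader's estimate $h_r$ when its letters are $j_r,j_{r-1},\dots,j_1$, in this order, and the marked positions are those of color $k$. Let $f_J$ be the average of $h^k_r(J)$ over $r$, $k$, and all colorings. This table does not depend on $t$.

Fix $r$ and the coloring. The vectors $h_r^1,\dots,h_r^R$ use disjoint sets of letters, so they are independent under $\varphi(t)$. Consequently

$$Q_t\Big(\frac1R\sum_kh_r^k\Big)\le\frac1R\sum_k\big[\,|E_th_r^k-\theta(t)|^2+\mathrm{Var}_th_r^k\,\big]=\frac1R\sum_kE_t|h^k_r-\theta(t)|^2.$$

Let $A(s,r)=E|h_r-\theta(s+r)|^2$ for a reader whose letters have laws $X(s),X(s+1),\dots$. Since $Q_t$ is convex, $Q_t(f)\le N^{-1}\sum_{r<N}A(t-r,r)$ for $t\ge N$. Sum over $t$, group the terms by $s=t-r$, and apply Lemma 2 with $w'=\theta[s]$. This gives

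$$(1-5\eta)\sum_tQ_t(f)\le(1+\eta)\sum_t|\xi|^2+\frac{2R}{\eta N}\sum_{s<T}K_\pi(\theta[s])+O(1).\tag{12}$$

Since $b\le q^2$, we have $|\xi|^2\le b^2|p|^2\le bq^2|p|^2$. Combining (9) and (12),

$$q^2\,[1-5\eta-(1+\eta)b]\;\mathcal E\le\frac{2R}{\eta N}\big\langle K_\pi(\theta[\,\cdot\,])\big\rangle.$$

Take $\eta=\lambda/12$. The bracket is then at least $\lambda/2$, while $q^2\ge1/4$ and $2R/\eta\le48/\lambda^2$. Taking the infimum over $\pi$ gives (5). ∎

(5) *Necessity of Zero Entropy.*—We turn an accurate machine into a short description of the pattern. The description must also keep track of the changing memory, and (8) shows that this costs little.

*Proof of Theorem 2:* Fix $0<\rho<1/2$. By compactness there are a finite set $\Gamma$ of strictly positive vectors in $\Delta$, and a rounding map $y\mapsto[y]\in\Gamma$, such that $|y-[y]|\le\rho$ and $\mathrm{KL}(y\|[y])\le\rho/2$. Relative entropy with respect to each member of $\Gamma$ is bounded and uniformly continuous. Hence, for a constant $C_\rho$ depending only on $\rho$ and $n$,

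$$\mathrm{KL}(X\|[y])\le\rho+C_\rho|X-y|\qquad(X,y\in\Delta).\tag{13}$$

Let $0<d\le1$. By the hypothesis and Lemma 1, some machine and initial data have $\langle g\rangle\le d^2$.

Consider a random device that holds a word, and a table assigning a member of $\Gamma$ to every word. Both are initially uniform. At each step the device does three things.

1. With probability $\rho$, it overwrites the entry of the current word by a uniform member of $\Gamma$.
2. It emits the entry of the current word.
3. It draws a letter $j$ from that entry, and changes the word to $(j,j_1,\dots,j_{m-1})$.

Let $\pi$ be the law of its first $N$ outputs.

To describe $\theta[s]$, we steer the device. It starts with a word of law $\varphi(s)$ and the table $[y_J(s)]$. At time $t$ it overwrites the entry of the current word $J$ exactly when $y_J(t)$ is farther than $d$ from the value $y_J$ had when that entry was last written. The new entry is $[y_J(t)]$. The next letter is drawn from $X(t)$. Let $\nu$ be the law of the steered outputs.

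The current word at time $t$ has law $\varphi(t)$, and the output is $[y]$ for some $y$ within $d$ of $y_J(t)$. Its mean squared distance from $\theta(t)$ is therefore at most $\sqrt2(\rho+d+g(t))$.

The quantity $\mathrm{KL}(\nu\|\pi)$ is at most the relative entropy of the complete histories of the two devices. By the chain rule, this is at most the sum of the following costs.

- The initial choice costs a constant independent of $N$ and $s$.
- A step without overwriting costs $-\log(1-\rho)\le2\rho$.
- Each overwriting costs $\log(|\Gamma|/\rho)$. By (8) there are at most $(2/d)\sum_{t=s}^{s+N-1}g(t)$ of them.
- The letter at time $t$ costs at most $\rho+C_\rho(d+2g(t))$ on average, by (13) and (8).

Average over $s$, divide by $N$, and let $N\to\infty$. We obtain $H(\theta)\le5\rho+C'_\rho d$, where $C_\rho'$ depends only on $\rho$ and $n$. Let $d\to0$ and then $\rho\to0$. ∎

(6) *Memory and Recall.*—We prove Theorem 3 in three steps. Call a quantity *negligible* if it is at most $e^{-c'm}$ whenever $m\ge C'(N_0+\log L)$, for some $c',C'>0$ depending only on $a,b,\delta$. Fixed positive powers of a negligible quantity are negligible, and so are its products with $m$, $L$, and such constants.

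*Step 1: The mean error is negligible.* We repeat the proof of Theorem 1 with $N=\lfloor m/(R+1)\rfloor$, but let each reader first guess the phase from older letters.

The reader of color $k$ that starts at time $s$ inspects letters $i^{(l)}$ of law $X(s-l)$, for $(k-1)N<l\le kN$. In the definition of $h_r^k(J)$ these are the letters $j_{r+l}$. It chooses a phase $\hat s$ minimizing $\sum_l|e_{i^{(l)}}-\theta(\hat s-l)|^2$. Its code gives weight $1-\varepsilon$ to $\theta[\hat s]$, and spreads the weight $\varepsilon$ equally over all $L$ phases.

Different colors still use disjoint letters, and each code is independent of the letters read afterward. So Lemma 2 applies conditionally on the code, and the same proof gives

$$\mathcal E\le384\,\lambda^{-3}N^{-1}\langle\bar K\rangle,\tag{14}$$

where $\bar K(s)$ is the expected cost of $\theta[s]$, averaged over colors. For $\varepsilon\le1/2$, the cost is at most $2\varepsilon$ if the guess is right. It is always at most $\log(L/\varepsilon)$.

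We next bound the probability of a wrong guess. Suppose first that $\sum_l|\xi(s-l)|^2\le\delta N/16$. For $s'\not\equiv s$, put $d_l=\theta(s'-l)-\theta(s-l)$ and $B=\sum_l|d_l|^2$. Then $B\ge\delta N$ by (6). The guess $\hat s=s'$ requires

$$\sum_l\big(e_{i^{(l)}}-\theta(s-l)\big)\cdot d_l\ge B/2 .$$

The left side has mean at most $B/4$, by the Cauchy–Schwarz inequality. Its terms are independent and range over intervals of length at most $\sqrt2|d_l|$. Hoeffding's inequality bounds the probability of this event by $e^{-B/16}$. Thus, in all cases,

$$\Pr(\hat s\not\equiv s)\le Le^{-\delta N/16}+\frac{16}{\delta N}\sum_l|\xi(s-l)|^2 .$$

Take $\sigma=\delta\lambda^3/(64\cdot384)$ and $\varepsilon=e^{-\sigma N}$. If $C$ is large, then $N\ge N_0$ and $e^{\sigma N}\ge\max(L,2)$, so $\log(L/\varepsilon)\le2\sigma N$. Now (14) gives

$$\mathcal E\le384\,\lambda^{-3}\big(2\varepsilon+2\sigma Le^{-\delta N/16}\big)+\tfrac12\mathcal E .$$

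Hence $\mathcal E$ is negligible. By Lemma 1, so is $\langle g\rangle$.

*Step 2: Lapses eventually cease.* Define

$$\psi_J(\omega)=\prod_{l=1}^m\theta_{j_l}(\omega-l),\qquad G(t)=\max_\omega\sum_J\psi_J(\omega)\,|y_J(t)-\theta(\omega)|.$$

Thus $G$ measures the error of the memory at all phases at once. By Step 1 there are a negligible $\varepsilon_0>0$ and arbitrarily late times $t_0$ such that

$$\sum_{t=t_0-m}^{t_0+L-1}g(t)\le\varepsilon_0 .$$

Choose one so late that $u_t\ge u/2$ for $t\ge t_0$. Put

$$\varepsilon_2=12Le^{-\delta m/8},\qquad\varepsilon_1=(8\varepsilon_0+2\varepsilon_2)/\lambda .$$

Both are negligible, so we may assume that $(1\pm\varepsilon_1/a)^m\in[\frac12,2]$. If $|\xi|\le\varepsilon_1$ at the $m$ instants before $t$, it follows that

$$\tfrac12\psi_J(t)\le\varphi_J(t)\le2\psi_J(t)\quad\text{for all }J.\tag{15}$$

This applies for $t_0\le t<t_0+L$. Together with (8), it gives $G(t_0)\le4\varepsilon_0$.

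We show by induction that $|\xi(t)|\le\varepsilon_1$ for all $t\ge t_0$. Suppose the bound holds on $[t_0-m,t)$, so that (15) holds on $[t_0,t]$. By (2), $y_J(t)$ is a convex combination of $y_J(t_0)$ and the vectors $X(s)$ with $t_0\le s<t$. The coefficient of $X(s)$ is

$$u_s\varphi_J(s)\prod_{s<s'<t}\big(1-u_{s'}\varphi_J(s')\big).$$

Fix a phase $\omega$. Let $\rho_J$ be the sum of these coefficients over $s\not\equiv\omega$, and put $B_J=\sum_{\omega'\ne\omega}\psi_J(\omega')$. Divide time into blocks of length $L$, going backward from $t-1$. Each full block contains one instant of phase $\omega$, so

$$\rho_J\le\sum_{k\ge0}2uB_J\Big(1-\frac{u\psi_J(\omega)}4\Big)^k=\frac{8B_J}{\psi_J(\omega)}.$$

Also $\rho_J\le1$. Any two frames satisfy $\sum_i\sqrt{\theta_i\theta'_i}\le1-|\theta-\theta'|^2/8$. Therefore, by (6),

$$\sum_J\psi_J(\omega)\rho_J\le\sum_J\min\{\psi_J(\omega),8B_J\}\le8\sum_{\omega'\ne\omega}\sum_J\sqrt{\psi_J(\omega)\psi_J(\omega')}\le8Le^{-\delta m/8}.$$

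The convex combination gives

$$|y_J(t)-\theta(\omega)|\le|y_J(t_0)-\theta(\omega)|+\varepsilon_1+\sqrt2\,\rho_J.\tag{16}$$

Take $\omega\equiv t$ and average (16) with the weights $\varphi(t)\le2\psi(t)$. We get

$$|p(t)|\le8\varepsilon_0+\varepsilon_1+2\varepsilon_2=(1+\lambda)\varepsilon_1 .$$

Thus $|\xi(t)|\le(1-\lambda)(1+\lambda)\varepsilon_1\le\varepsilon_1$, which completes the induction.

Averaging (16) with the weights $\psi(\omega)$ gives $G(t)\le4\varepsilon_0+\varepsilon_1+\varepsilon_2$. So there is $c_1=c_1(a,b,\delta)>0$ such that $|p(t)|$ and $G(t)$ are at most $e^{-c_1m}$ for all $t\ge t_0$. This proves (i) for any $c\le c_1$.

*Step 3: The isolated machine.* Put $c=\min(ac_1/4,\,a^2/8)$ and let $T_1\ge t_0+m$. We prove (iii) by induction on $t$.

Let $s=T_2+t$ and $\omega'=\omega+t$, and put $d_l=X(s-l)-\theta(\omega'-l)$. If $C$ is large, then $e^{-2cm}\le c$. Hence (7) and the inductive hypothesis give $\sum_{l=1}^m|d_l|^2\le2cm$. Since $a\le\theta_i\le1-a$, we obtain

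$$\sum_J\frac{\varphi_J(s)^2}{\psi_J(\omega')}\le\prod_l\Big(1+\frac{|d_l|^2}a\Big)\le e^{c_1m/2},\qquad \max_J\varphi_J(s)\le\prod_l(1-a+|d_l|)\le e^{-am/2}.$$

The first bound and the Cauchy–Schwarz inequality show that

$$\sum_J\varphi_J(s)\,|y_J(T_1)-\theta(\omega')|\le\big(e^{c_1m/2}\sqrt2\,G(T_1)\big)^{1/2}\le2e^{-c_1m/4}.$$

It remains to allow for learning after $T_1$. By (2) and the recursion for $x$,

$$\sum_J|y_J(s)-y_J(T_1)|\le\sqrt2\sum_{s'\ge T_1-1}x(s')\le\sqrt2\,(1+e^{cm})/\lambda .$$

There is no input at time $s$, so $X(s)=P(s)$. Using the bound on $\max_J\varphi_J(s)$, we find

$$|X(s)-\theta(\omega')|\le2e^{-c_1m/4}+3\lambda^{-1}e^{cm-am/2}.$$

Since $a\le1/2$, we have $c\le c_1/8$ and $c\le a/16$. The right side is therefore at most $e^{-cm}$ if $C$ is large. This proves (iii). Part (ii) is the case $T_2=\omega=T_1$, in which (7) follows from Step 2. ∎

(7) *Strong Feedback and Flickering Light.*—The order $m$ must grow as $b\to1$, even for a pattern that merely alternates between two frames. At a fixed order, strong feedback makes the prediction almost motionless.

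PROPOSITION 1. *Suppose that all entries of the pattern, and of the initial vectors $X$ and $y_J$, are at least $a>0$. Then during practice*

$$\limsup_{t\to\infty}|P_i(t+1)-P_i(t)|\le3(1-b)a^{-m}.$$

*Proof:* All entries remain at least $a$, so $\varphi_J\ge a^m$. Let $Y^+$ and $Y^-$ be the largest and smallest of the $y_{Ji}$ as $J$ varies. By (2) and (3),

$$Y^+(t+1)\le Y^+(t)-u_ta^m\,[Y^+(t)-P_i(t)]+u_t(1-b_t),$$

and $Y^-$ obeys the symmetric inequality. The width $W=Y^+-Y^-$ thus satisfies $W(t+1)\le(1-u_ta^m)W(t)+2u_t(1-b_t)$. Hence $\limsup W\le2\lambda a^{-m}$. Finally, $|P_i(t+1)-P_i(t)|\le W(t)+1-b_t$. ∎

Reference 1 allows the illumination to fluctuate. We can allow this too, if the light stays above a fixed level and the learning rate adapts to it.

PROPOSITION 2. *Let $I_i(t)=I(t)\theta_i(t)$, where $I(t)$ is any sequence with $0<I_0\le I(t)\le\lambda$. Replace $u$ in (2) by $uI_0/I(t)$. Then $\langle|X-\theta|^2\rangle\le176\,I_0^{-3}H_N(\theta)$ for all $N\le m$ and all initial data.*

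*Proof:* Put $\kappa_t=I(t)/(bx(t-1))$, so that $\kappa_t\ge I_0$ and $p=(1+\kappa_t)\xi$. Inequality (10) now holds with $u_t=uI_0/(b\kappa_t)$. Its right side is at least

$$\frac{uI_0}b\Big[(1+\kappa_t)|\xi|^2-|D|^2-\kappa_t^{-1}\mathrm{Var}_tf_J\Big].$$

With $R=\lceil1/I_0\rceil$, this gives $(1+I_0)\sum_t|\xi|^2\le\sum_tQ_t(f)+O(1)$. The proof of (12) applies to any sequence $X(t)$. Use (12) with $\eta=I_0/22$, for which $(1-5\eta)(1+I_0)-(1+\eta)\ge I_0/2$ and $2R/\eta\le88/I_0^2$. ∎

(8) *Continuous Time.*—We now return to the equations of reference 1 and change only their signals. Let $\tau>0$ and $\gamma=\alpha-\beta$, and put

$$\varphi_J(t)=\prod_{l=1}^mX_{j_l}(t-l\tau),\qquad S_J(t)=x(t-\tau)\,\varphi_J(t).$$

For a continuous pattern $\theta(t)\in\Delta$, consider

$$\dot x_i=-\alpha x_i+\beta\sum_JS_Jy_{Ji}+\gamma\theta_i(t),\qquad y_{Ji}=\frac{z_{Ji}}{\sum_kz_{Jk}},\qquad\dot z_{Ji}=-uz_{Ji}+\beta S_Jx_i .$$

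For $m=1$ this is Grossberg's system. As before, $P=\sum_J\varphi_Jy_J$.

The vertices integrate their inputs, so the pattern to be learned is the smoothed one, defined by $\dot\Theta=\gamma(\theta-\Theta)$ and $\Theta(0)=\theta(0)$. Define $H_N(\Theta)$ using the blocks $\Theta[s]=(\Theta(s+r\tau))_{0\le r<N}$, with averages taken over real times. If $\theta$ is periodic or almost periodic, then $H(\Theta)=0$ for every $\tau$.

THEOREM 4. *Suppose $0<\beta<\alpha/2$, and put $\mu=(\beta/\gamma)^2<1$. For every $u\ge0$, all positive continuous initial data, and every $N\le m$,*

$$\big\langle|P-X|^2\big\rangle\le\frac{13\,H_N(\Theta)}{(1-\mu)^2},\qquad\big\langle|X-\Theta|^2\big\rangle\le\mu\,\big\langle|P-X|^2\big\rangle .$$

The case $u=0$ is included, so the accuracy does not depend on rapid forgetting.

*Proof:* Solutions stay positive. The total activity obeys $\dot x=-\alpha x+\beta x(t-\tau)+\gamma$, and it tends to 1 because $\beta<\alpha$. Hence $\xi=X-\Theta$ satisfies

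$$\dot\xi+\gamma\xi=\beta(P-X)+o(1).$$

Square this and integrate over $[0,T]$. The cross term on the left has a bounded integral, so

$$\int|\xi|^2\le\mu\int|P-X|^2+o(T).\tag{17}$$

This proves the second assertion.

Next put $Z_J=\sum_kz_{Jk}$ and $V=\sum_JZ_J|y_J-f_J|^2$. Since $Z_J\dot y_J=\beta S_Jx\,(X-y_J)$,

$$\dot V=-uV+\beta x(t-\tau)x(t)\,E_t\big[\,|X-f_J|^2-|X-y_J|^2\,\big].$$

As $V\ge0$ and $x\to1$, it follows that

$$\int|P-X|^2\le\int E_t|X-f_J|^2+o(T).$$

Take for $f$ the table of Section 4 with $R=1$. Group the terms by starting time as in (12), but keep the first term on the left of Lemma 2. Then

$$\int E_t|X-f_J|^2\le(1+\eta)\int|\xi|^2+\frac2{\eta N}\int K_\pi(\Theta[s])\,ds+O(1).$$

Choose $\eta=(1-\mu)/5$, so that $1-\mu(1+\eta)\ge4(1-\mu)/5$. Combine the last two inequalities with (17), and take the infimum over $\pi$. This proves the first assertion. ∎

We have not determined whether these continuous-time equations learn every pattern of zero entropy when $\alpha/2\le\beta<\alpha$. Nor do we know the best power of $1-b$ in Theorem 1.

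---

[1] Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA*, 59, 368 (1968).

[2] Grossberg, S., "Some networks that can learn, remember, and reproduce any number of complicated space-time patterns, I," *J. Math. Mech.*, 19, 53 (1969).

[3] Guyon, I., L. Personnaz, J.-P. Nadal, and G. Dreyfus, "Storage and retrieval of complex sequences in neural networks," *Phys. Rev. A*, 38, 6365 (1988); Herz, A., B. Sulzer, R. Kühn, and J. L. van Hemmen, "Hebbian learning reconsidered," *Biol. Cybern.*, 60, 457 (1989); Chaudhry, H. T., J. A. Zavatone-Veth, D. Krotov, and C. Pehlevan, "Long sequence Hopfield memory," *Advances in Neural Information Processing Systems*, 36 (2023).

[4] Dabagia, M., C. H. Papadimitriou, and S. S. Vempala, "Computation with sequences of assemblies in a model of the brain," arXiv:2306.03812.

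[5] Hess, F., Z. Monfared, M. Brenner, and D. Durstewitz, "Generalized teacher forcing for learning chaotic dynamics," arXiv:2306.04406. They attribute the mixing rule to K. Doya (1992).

[6] Urbanczik, R., and W. Senn, "Learning by the dendritic prediction of somatic spiking," *Neuron*, 81, 521 (2014); Kriener, L., *et al.*, "ELiSe: Efficient learning of sequences in structured recurrent networks," arXiv:2402.16763.

[7] Landau, I. D., "Unbiased recursive identification using model reference adaptive techniques," *IEEE Trans. Automat. Control*, 21, 194 (1976); Ljung, L., "On positive real transfer functions and the convergence of some recursive schemes," *ibid.*, 22, 539 (1977).

[8] Shah, S. C., and G. F. Franklin, "On satisfying strict positive real condition for convergence by overparameterization," *IEEE Trans. Automat. Control*, 27 (1982).

[9] Feder, M., N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, 38, 1258 (1992); Weiss, B., *Single Orbit Dynamics* (Providence: American Mathematical Society, 2000).

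[10] Grossberg, S., "Adaptive pattern classification and universal recoding, I," *Biol. Cybern.*, 23, 121 (1976).

[11] Kivinen, J., and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inform. and Comput.*, 132, 1 (1997); Cesa-Bianchi, N., Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 66, 321 (2007).

[12] Hassibi, B., A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, 44, 267 (1996).
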